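# BATCH RASI INFERENCE WITHOUT MULTIPLIERS: A SHORT PROOF BY SORTING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Residual-robust active statistical inference (RASI) chooses labeling probabilities by solving a convex program on the whole evaluation sample. Its main theorem states that these probabilities converge to a unique population policy and that the resulting sandwich confidence intervals are asymptotically valid. We give a simpler proof under the original assumptions. Sorting the sample onto the unit interval turns the empirical and population programs into two programs with the same feasible set and nearly the same coefficients. One midpoint inequality then yields existence, uniqueness, and consistency, including for approximate solutions. No Lagrange multiplier, optimality condition, weak compactness argument, or budget correction is needed. For inference, one dominated-convergence lemma handles the score, the Jacobian, and the variance estimator, without uniform laws of large numbers.

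## 1 INTRODUCTION

When labels are expensive, model predictions can supply much of the information in a sample. Prediction-powered inference uses a limited number of true labels to remove the bias of these predictions (Angelopoulos et al., 2023). Active statistical inference also chooses which labels to collect (Zrnic & Candès, 2024). RASI makes this choice robust to errors in the estimated residual risk by adding a norm penalty to the design criterion (Anonymous, 2026).

The guarantee for RASI is Theorem 5.1 of that paper, stated formally as its Proposition A.3 and Theorem A.4. The main obstacle is that the empirical design is a vector of growing length, whereas its limit is a function. The limiting policy need not satisfy the sample budget, and the empirical solution is undefined away from the sample. The original proof, the only one we know, connects the two through first-order conditions. It constructs a population multiplier, localizes a variational inequality, and transfers that inequality to the sample. Can the two programs be compared without characterizing either solution?

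We show that they can, by a simple principle: *put both programs on one probability space before comparing their solutions*. The suboptimality of a policy depends only on its joint law with the coefficients of the program. We may therefore realize both programs on $(0,1)$, arranged so that their coefficients are close in $L_2$. This kind of comparison is familiar from continuum limits on point clouds (García Trillos & Slepčev, 2016). Appendix B discusses this and other precedents.

The simplification has three parts. First, a midpoint inequality shows that all near-optimal policies are close to one another, which also proves existence and uniqueness. Second, sorting makes the empirical allocation a near-optimal policy for the population program. Third, following one randomly chosen observation reduces every plug-in error in the inference argument to dominated convergence. We use no result of the original paper.

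## 2 BATCH ALLOCATION AND INFERENCE

Let $(X_i,Y_i)$, $i\ge1$, be i.i.d. Fix a predictor $f$, a residual-risk proxy $\widehat v\ge0$, a radius $0\le\delta<\infty$, and a floor and budget with $0<\underline\pi<\gamma<1$. We write $P_n$ for the average over $i\le n$ and $\|\cdot\|_n$ for the corresponding $L_2$ norm. Euclidean norms of vectors and matrices are written $|\cdot|$.

**Allocation program.** On a probability space $(\mathcal S,\mu)$, let $\|\cdot\|$ be the $L_2(\mu)$ norm and let $L,v\in L_2(\mu)$ be nonnegative. Consider minimizing

$$
Q(p;L,v)=\int\frac{Lv}{p}\,d\mu+\delta\left\|\frac Lp\right\|
\quad\text{over}\quad
\Pi=\Big\{p:\ \underline\pi\le p\le1,\ \int p\,d\mu=\gamma\Big\}. \tag{1}
$$

The *population program* takes $\mu=P_X$, $v=\widehat v$, and a design loading $L=\bar\Lambda$. The *empirical program* takes the uniform measure on $\{1,\dots,n\}$, $v_i=\widehat v(X_i)$, and fitted loadings $L_i=\widehat\Lambda_{i,n}$. The fitted loadings and the allocation $p_n=(p_{i,n})_{i\le n}$ returned by the empirical program are measurable functions of $X_1,\dots,X_n$.

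**Corrected estimator.** The target is $\theta^*=g(\beta^*)$, where $\mathbb E\psi(X,Y;\beta^*)=0$ for an outcome-affine score $\psi(x,y;\beta)=r(x;\beta)+s(x;\beta)y$. Given all $n$ pairs, the queries $\xi_i\sim\mathrm{Bernoulli}(p_{i,n})$ are independent. The estimator is defined by

$$
\widetilde Y_i=f(X_i)+\frac{\xi_i}{p_{i,n}}\{Y_i-f(X_i)\},\qquad
P_n\psi(X_i,\widetilde Y_i;\widehat\beta)=0,\qquad
\widehat\theta=g(\widehat\beta). \tag{2}
$$

Let $\widehat M$ and $\widehat\Omega$ be the sample averages of $\partial_\beta\psi$ and $\psi\psi^\top$ at $(X_i,\widetilde Y_i;\widehat\beta)$. The sandwich estimator is

$$
\widehat V=\nabla g(\widehat\beta)^\top\widehat M^{-1}\widehat\Omega\,\widehat M^{-\top}\nabla g(\widehat\beta).
$$

**Limiting variance.** With $M=\mathbb E\,\partial_\beta\psi(X,Y;\beta^*)$, define

$$
\varphi_{\rm full}=-\nabla g(\beta^*)^\top M^{-1}\psi(X,Y;\beta^*),\qquad
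a(x)=-\nabla g(\beta^*)^\top M^{-1}s(x;\beta^*).
$$

The true loading $\Lambda=a^2$ and the true residual risk $v_f(X)=\mathbb E[\{Y-f(X)\}^2\mid X]$ may differ from $\bar\Lambda$ and $\widehat v$. Put

$$
V(\pi)=\mathbb E\varphi_{\rm full}^2+\mathbb E\left[\left\{\frac1{\pi(X)}-1\right\}\Lambda(X)v_f(X)\right]. \tag{3}
$$

**Theorem 2.1** (Batch RASI inference, informal; Anonymous, 2026)**.** *The population program has a unique solution $\pi^\star_\delta$, and $\|p_n-\pi^\star_\delta\|_n\to_P0$. Moreover,*

$$
\sqrt n(\widehat\theta-\theta^*)\rightsquigarrow\mathcal N\{0,V(\pi^\star_\delta)\},\qquad \widehat V\to_PV(\pi^\star_\delta).
$$

Proposition A.3 and Theorem A.5 below give the precise hypotheses and complete proofs.

## 3 PROOF STRATEGY

**Sorting the sample.** Represent the design coefficients of observation $i$ as functions of a uniform variable $K_i$. Sort the observations by $K_i$ and assign them consecutive subintervals of $(0,1)$ of length $1/n$. The allocation becomes a step function with integral exactly $\gamma$, and the coefficients become step functions converging to their population versions. The sorted allocation is therefore feasible and nearly optimal for the population program on $(0,1)$.

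**Following one observation.** The expected average of $n$ errors is the expected error at a random index. After swapping that index with the first, we have one fixed observation whose propensity and fitted parameter converge in probability. Dominated convergence then applies.

**Relation to the original proof.** Table 1 lists the steps that are replaced. We keep the original proof's elementary perturbation bound and its one-line passage from weighted to unweighted error. We also keep its coupling of queries through shared uniform variables, and its closing Taylor expansion and variance calculation.

Table 1: Steps of the original proof and their replacements.

| Task | Original proof | This proof |
|---|---|---|
| Existence, uniqueness, and curvature | Weak compactness and semicontinuity; strict convexity; a separate second-order bound on the sample | One midpoint inequality (Lemma A.1) |
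| Comparing the programs | Budget correction; multiplier; pointwise variational inequality; convergence of empirical gradients | Sorting (Lemma A.2) |
| Plug-in errors | Moment bounds for coupled weights; weighted truncation; conditional Chebyshev and Markov bounds; two uniform comparisons; two uniform laws of large numbers | Dominated convergence (Lemma A.4) |

## A FORMAL STATEMENTS AND PROOFS

We study program (1) on an arbitrary probability space, apply the result to the sorted sample, and then turn to inference.

### A.1 Near-optimal policies

For $p\in\Pi$, define the excess cost $\mathcal E(p;L,v)=Q(p;L,v)-\inf_\Pi Q(\cdot\,;L,v)$. It has two elementary properties.

**Law invariance.** *The excess cost depends only on the joint law of $(p,L,v)$ under $\mu$.* This is clear for $Q(p;L,v)$. For the infimum, replace any competitor by its conditional expectation given $(L,v)$. It stays feasible, and its cost does not increase, by Jensen's inequality for $1/t$ and $1/t^2$. Thus the infimum may be taken over Borel functions of $(L,v)$, and it depends only on the law of this pair.

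**Perturbation.** Changing $(L,v)$ to $(L',v')$ changes every cost, and hence the infimum, by at most $(\|Lv-L'v'\|_{L_1}+\delta\|L-L'\|)/\underline\pi$. Therefore

$$
|\mathcal E(p;L,v)-\mathcal E(p;L',v')|\le\frac2{\underline\pi}\big(\|Lv-L'v'\|_{L_1}+\delta\|L-L'\|\big). \tag{4}
$$

**Lemma A.1** (Near-optimal policies are close)**.** *Suppose $Lv+\delta L^2>0$ almost everywhere. Let $D(\eta)$ be the $L_2$ diameter of $\Pi_\eta=\{p\in\Pi:\mathcal E(p;L,v)\le\eta\}$. Then $D(\eta)\to0$ as $\eta\downarrow0$, and (1) has exactly one minimizer up to null sets.*

*Proof.* Take $p,q\in\Pi_\eta$ and put $u=(1/p+1/q)/2$ and $z=2/(p+q)$. Both $u$ and $z$ take values in $[1,1/\underline\pi]$, and

$$
u-z=\frac{(p-q)^2}{2pq(p+q)}\ge\frac{(p-q)^2}4 .
$$

The hypothesis gives $\|L\|>0$, so

$$
\|Lu\|-\|Lz\|=\frac{\int L^2(u+z)(u-z)}{\|Lu\|+\|Lz\|}\ge\frac{\underline\pi}{\|L\|}\int L^2(u-z).
$$

Set $w=Lv+\delta\underline\pi L^2/\|L\|$, which is positive almost everywhere. Feasibility of $(p+q)/2$ and the triangle inequality give

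$$
\eta\ge\frac{Q(p)+Q(q)}2-Q\Big(\frac{p+q}2\Big)
\ge\int Lv(u-z)+\delta\big(\|Lu\|-\|Lz\|\big)
\ge\frac14\int w(p-q)^2 .
$$

Since $|p-q|\le1$, it follows that $D(\eta)^2\le\mu(w\le c)+4\eta/c$ for every $c>0$. Taking $c=\sqrt\eta$ proves the first claim.

The sets $\Pi_\eta$, $\eta>0$, are nonempty and nested. They are closed in $L_2$, by dominated convergence along almost everywhere convergent subsequences. Since $L_2$ is complete and their diameters vanish, their intersection $\Pi_0$ is a single point. □

### A.2 Evaluation-batch allocations

We use a standard representation. If $Z_1,Z_2,\dots$ are i.i.d. in $\mathbb R^k$, there are a Borel map $G:(0,1)\to\mathbb R^k$ and, on an enlarged probability space, i.i.d. uniform variables $K_i$ such that $Z_i=G(K_i)$ almost surely (Kallenberg, 2002, Lemma 3.22 and Theorem 6.10). One chooses $G$ to carry a uniform variable $K$ to the law of $Z_1$, and independently draws each $K_i$ from the conditional law of $K$ given $G(K)=Z_i$.

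For $t\in(0,1)$, let $i_n(t)$ be the index of the $\lceil nt\rceil$th smallest of $K_1,\dots,K_n$. An array $b=(b_i)_{i\le n}$ and a function $h$ on $(0,1)$ define the step functions

$$
b^\sharp(t)=b_{i_n(t)},\qquad h^\sharp(t)=h(K_{i_n(t)}).
$$

Each index occupies an interval of length $1/n$. Hence the joint law of sorted arrays under Lebesgue measure equals their joint empirical law.

**Lemma A.2** (Sorting)**.** *For every Borel $h\in L_2(0,1)$, we have $\mathbb E\|h^\sharp-h\|^2\to0$.*

*Proof.* For each $t$, the sample quantile $K_{i_n(t)}$ converges almost surely to $t$. Bounded convergence therefore proves the claim for any bounded continuous function $h_0$. For general $h$,

$$
\mathbb E\|h^\sharp-h_0^\sharp\|^2=\mathbb EP_n\{h(K_i)-h_0(K_i)\}^2=\|h-h_0\|^2 .
$$

Thus $\limsup_n(\mathbb E\|h^\sharp-h\|^2)^{1/2}\le2\|h-h_0\|$, which is arbitrarily small for a suitable $h_0$. □

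**Proposition A.3** (Allocation consistency)**.** *Let $\bar\Lambda,\widehat v\in L_2(P_X)$ be nonnegative, with $\bar\Lambda\widehat v+\delta\bar\Lambda^2>0$ almost surely. Let $\widehat\Lambda_{i,n}\ge0$ satisfy $\|\widehat\Lambda_n-\bar\Lambda\|_n\to_P0$. Then the population program has an almost surely unique minimizer $\pi^\star_\delta$. If $p_n$ is feasible for the empirical program and has excess cost $o_P(1)$, then*

$$
\frac1n\sum_{i=1}^n\{p_{i,n}-\pi^\star_\delta(X_i)\}^2\to_P0. \tag{5}
$$

*Proof.* Lemma A.1 gives existence and uniqueness. Use the representation above to write

$$
(\pi^\star_\delta,\bar\Lambda,\widehat v)(X_i)=(q,L,v)(K_i)\quad\text{almost surely},
$$

and consider program (1) on $(0,1)$. The pair $(L,v)$ satisfies the hypothesis of Lemma A.1. Both $q$ and $p_n^\sharp$ are feasible, and law invariance gives

$$
\mathcal E(q;L,v)=0,\qquad \mathcal E(p_n^\sharp;\widehat\Lambda_n^\sharp,v^\sharp)=o_P(1).
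$$

By Lemma A.2, $\|v^\sharp-v\|\to_P0$ and

$$
\|\widehat\Lambda_n^\sharp-L\|\le\|\widehat\Lambda_n-\bar\Lambda\|_n+\|L^\sharp-L\|\to_P0 .
$$

Cauchy–Schwarz gives $\|\widehat\Lambda_n^\sharp v^\sharp-Lv\|_{L_1}\to_P0$, so (4) shows that $\eta_n:=\mathcal E(p_n^\sharp;L,v)\to_P0$. Both $p_n^\sharp$ and $q$ belong to $\Pi_{\eta_n}$. Lemmas A.1 and A.2 now yield

$$
\|p_n-\pi^\star_\delta\|_n=\|p_n^\sharp-q^\sharp\|\le D(\eta_n)+\|q-q^\sharp\|\to_P0. \qquad\square
$$

### A.3 Outcome-affine inference and independent pilot learning

The next lemma allows a different estimated parameter for each observation. It will let us treat $p_{i,n}$ and $\widehat\beta$ together.

**Lemma A.4** (Plug-in averages)**.** *Let $O_1,O_2,\dots$ be i.i.d. and let $\Theta$ be a compact Euclidean set. Let $\vartheta_i=\vartheta(O_i)$ and $\vartheta_{i,n}=\vartheta_{i,n}(O_1,\dots,O_n)$ be measurable and $\Theta$-valued, with $P_n|\vartheta_{i,n}-\vartheta_i|^2\to_P0$. Suppose $F$ is jointly measurable, $|F(O_1,\cdot)|$ is bounded on $\Theta$ by an integrable function of $O_1$, and $F(O_1,\cdot)$ is almost surely continuous at $\vartheta_1$. Then*

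$$
\mathbb EP_n|F(O_i,\vartheta_{i,n})-F(O_i,\vartheta_i)|\to0. \tag{6}
$$

*In particular, $P_nF(O_i,\vartheta_{i,n})\to_P\mathbb EF(O_1,\vartheta_1)$.*

*Proof.* Draw $I=I_n$ uniformly from $\{1,\dots,n\}$, independently of the data, and swap entries $1$ and $I$ of the sample. The swapped sample is still i.i.d. and independent of $I$, and it has $O_1$ in position $I$. Let $\vartheta_n'$ be the function $\vartheta_{I,n}$ evaluated on the swapped sample. Then $(O_1,\vartheta'_n)$ has the same law as $(O_I,\vartheta_{I,n})$. Since $\Theta$ is bounded,

$$
\mathbb E|\vartheta'_n-\vartheta_1|^2=\mathbb EP_n|\vartheta_{i,n}-\vartheta_i|^2\to0 .
$$

Likewise, the left side of (6) equals $\mathbb E|F(O_1,\vartheta'_n)-F(O_1,\vartheta_1)|$. Every subsequence has a further subsequence along which $\vartheta_n'\to\vartheta_1$ almost surely, so dominated convergence proves (6). The last claim follows from the ordinary law of large numbers. □

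**Estimating-equation conditions.** Put $C(x,y;\beta)=s(x;\beta)\{y-f(x)\}$, and let $B$ be a compact convex neighborhood of $\beta^*$. We use the following conditions from the original theorem.

(i) Almost surely, $\psi(X,Y;\cdot)$ and $C(X,Y;\cdot)$ are continuously differentiable on an open set containing $B$.

(ii) The envelopes $H_0=\sup_B(|\psi|+|C|)$ and $H_1=\sup_B(|\partial_\beta\psi|+|\partial_\beta C|)$ satisfy $\mathbb EH_0^2<\infty$ and $\mathbb EH_1<\infty$.

(iii) $\mathbb E\psi(X,Y;\beta^*)=0$, the matrix $M$ is invertible, and $g$ is continuously differentiable near $\beta^*$.

(iv) The root $\widehat\beta$ in (2) is a measurable function of the data, and $\widehat\beta\to_P\beta^*$.

**Theorem A.5** (Batch RASI inference)**.** *Under the assumptions of Proposition A.3 and conditions (i)–(iv),*

$$
\sqrt n(\widehat\theta-\theta^*)\rightsquigarrow\mathcal N\{0,V(\pi^\star_\delta)\},\qquad\widehat V\to_PV(\pi^\star_\delta).
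$$

*If $V(\pi^\star_\delta)>0$, then $\sqrt n(\widehat\theta-\theta^*)/\sqrt{\widehat V}\rightsquigarrow\mathcal N(0,1)$, and the coverage of $\widehat\theta\pm z_{1-\alpha/2}\sqrt{\widehat V/n}$ tends to $1-\alpha$.*

*Proof.* Generate the queries as $\xi_i=\mathbf 1\{T_i\le p_{i,n}\}$, using i.i.d. uniform variables $T_i$ independent of the pairs. Define

$$
U_i(\beta,p)=\psi(X_i,Y_i;\beta)+\left(\frac{\mathbf 1\{T_i\le p\}}p-1\right)C(X_i,Y_i;\beta).
$$

Because $\psi$ is affine in the outcome, $\psi(X_i,\widetilde Y_i;\beta)=U_i(\beta,p_{i,n})$. Write $q_i=\pi^\star_\delta(X_i)$ and $U_i^\circ=U_i(\beta^*,q_i)$. At $p=q_i$, the factor in parentheses has mean zero and variance $1/q_i-1$ given $(X_i,Y_i)$. Thus the $U_i^\circ$ are i.i.d. and centered, and $\mathbb E\,\partial_\beta U_i(\beta^*,q_i)=M$.

Reset $\widehat\beta$ to $\beta^*$ when it falls outside $B$, an event of vanishing probability. By (5) and (iv), we may use Lemma A.4 with

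$$
O_i=(X_i,Y_i,T_i),\qquad\vartheta_{i,n}=(\widehat\beta,p_{i,n}),\qquad\vartheta_i=(\beta^*,q_i),\qquad\Theta=B\times[\underline\pi,1].
$$

On $\Theta$ we have $|U_i|\le H_0(X_i,Y_i)/\underline\pi$ and $|\partial_\beta U_i|\le H_1(X_i,Y_i)/\underline\pi$. Both functions are almost surely continuous at $(\beta^*,q_i)$, since $T_i\ne q_i$ almost surely. The lemma therefore applies to each of

$$
\partial_\beta U_i,\qquad U_iU_i^\top,\qquad
J_i(\beta,p):=\int_0^1\partial_\beta U_i\big(\beta^*+t(\beta-\beta^*),p\big)\,dt,\qquad
|U_i(\beta^*,p)-U_i^\circ|^2 .
$$

The first three choices give

$$
\widehat M\to_PM,\qquad\widehat\Omega\to_P\mathbb E\,U_1^\circ U_1^{\circ\top},\qquad\bar M:=P_nJ_i(\widehat\beta,p_{i,n})\to_PM. \tag{7}
$$

Given all the pairs, the differences $U_i(\beta^*,p_{i,n})-U_i^\circ$ are independent and centered. Their cross terms vanish, so (6) for the fourth choice gives

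$$
\mathbb E\big|\sqrt n\,P_n\{U_i(\beta^*,p_{i,n})-U_i^\circ\}\big|^2=\mathbb EP_n|U_i(\beta^*,p_{i,n})-U_i^\circ|^2\to0. \tag{8}
$$

With probability tending to one, the estimating equation reads $0=P_nU_i(\beta^*,p_{i,n})+\bar M(\widehat\beta-\beta^*)$. By (7), (8), and the delta method,

$$
\sqrt n(\widehat\theta-\theta^*)=\sqrt n\,P_n\varphi_i+o_P(1),\qquad\widehat V\to_P\mathbb E\varphi_1^2,
$$

where

$$
\varphi_i=-\nabla g(\beta^*)^\top M^{-1}U_i^\circ
=\varphi_{{\rm full},i}+\left(\frac{\mathbf 1\{T_i\le q_i\}}{q_i}-1\right)a(X_i)\{Y_i-f(X_i)\}.
$$

Conditioning on $(X_1,Y_1)$ shows that $\mathbb E\varphi_1^2$ equals (3) at $\pi=\pi^\star_\delta$. The i.i.d. central limit theorem and Slutsky's lemma finish the proof. □

**Independent pilot learning.** The extension to a fixed independent pilot follows by the same conditioning step as in the original paper. Suppose the pilot determines $f$, $\widehat v$, $\delta$, and any pilot-fitted parts of the loading. Suppose also that Theorem A.5 applies, with positive limiting variance, for almost every pilot. Conditional coverage then tends to $1-\alpha$ almost surely, and bounded convergence gives the same limit for unconditional coverage.

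## B ADDITIONAL RELATED WORK

**Inference with learned propensities.** The theorem proved here and its hypotheses are due to Anonymous (2026). The batch theorem of Zrnic & Candès (2024) treats a scalar tuning parameter that equals its limit with probability tending to one. Li & Owen (2023) obtain convergence rates for optimized propensities over function classes satisfying complexity conditions. Kluger & Bates (2026) cover multiwave designs and nonsmooth losses, and they also compare the realized weights with independent ones. They assume convergence of the labeling rule and moments of order above two. Skalnes & Oberst (2026) treat Poisson and conditional Poisson sampling, assuming that the policy stabilizes. None of these four works addresses consistency for program (1).

**Well-posedness and transport.** The midpoint argument in Lemma A.1 follows the pattern of the Hilbert projection theorem. Describing well-posed problems through the diameters of their near-optimal sets goes back to Furi & Vignoli (1970). Lemma A.2 is a form of the classical quantile coupling; see Bickel & Freedman (1981, Section 8) for the related convergence of empirical laws in the Mallows metric. García Trillos & Slepčev (2016) compare functions on a sample with continuum functions by composing them with transport maps, and our sorting map is one such map. The observation specific to RASI is that law invariance makes this transfer exact: it preserves both feasibility and excess cost.

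**Plug-in averages.** When all observations share one estimated parameter, Lemma A.4 is essentially Lemma 4.3 of Newey & McFadden (1994). Kluger & Bates (2026) express policy convergence through the first observation under a symmetry assumption on the labeling rule. The random swap in Lemma A.4 is a standard symmetrization that provides this reduction without assuming symmetry.
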